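# Sharp bias and efficiency asymptotics for adaptively truncated maximum likelihood regression

Claude

*Autonomous unpublished manuscript*

**Running title.** Sharp asymptotics for truncated regression.

**Key words.** Adaptive cut-off, maximum bias, second order efficiency, mixed normal limit, asymmetric errors.

**AMS classification.** Primary 62J05; secondary 62F35, 62E20.

## Abstract

The adaptively truncated maximum likelihood (ATML) regression estimator of Marazzi and Yohai inherits the breakdown point of its initial estimator and has the influence function of the maximum likelihood (ML) estimator. We obtain sharp quantitative results for it. We assume a fixed number of carriers with finite moments, an initial S-estimator, and a smooth, strictly log-concave error density satisfying a growth condition, such as the Gaussian or Log-Weibull density.

At the model, the number of rejected observations divided by $\sqrt n$ has a positive limit in distribution, and the distance between the ATML- and ML-estimates is $n^{-3/4+o_P(1)}$. We find the limit law of their normalized difference and the leading term of the excess risk. The expansion leads to a new consistency correction that strictly lowers the truncated mean squared error of the scale estimate for large $n$. For Gaussian errors, the relative excess of this error over ML falls from order $(\ln n)^2/\sqrt n$ to order $1/\sqrt n$.

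If the model has at least one slope and the carriers have an exponential moment, we also find, for both corrections, the maximum bias as the contamination fraction $\varepsilon$ tends to zero. In the information norm it is asymptotic to $\sqrt{\varepsilon\ln(1/\varepsilon)/2}$ for Gaussian errors and to $\sqrt{\varepsilon\ln(1/\varepsilon)}$ for Log-Weibull errors.

## 1 Introduction

Costs and durations are often described by a linear model for their logarithm, with skewed errors. The mean response then depends on the error scale as well as on the coefficients. Both must be estimated accurately on clean data and protected against outliers.

A standard approach is to compute a high breakdown point fit, discard the observations with large residuals, and fit again (Rousseeuw and Leroy, 1987). With a fixed cut-off, the initial estimator keeps a first order effect on the result (He and Portnoy, 1992). Johansen and Nielsen (2016) and Jiao (2026) give first order expansions for procedures that discard a non-vanishing fraction of the data. Gervini and Yohai (2002) let the data choose the cut-off and prove full efficiency of the coefficient estimates for Gaussian errors. They also study the bias under point contamination.

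Marazzi and Yohai (2004), hereafter MY, treat asymmetric errors and the joint estimation of scale. They show that their ATML-estimator does not break down before the initial estimator (their Theorem 1) and that it has the ML influence function (their Theorem 3). They conjecture that it is fully efficient. The method was extended to censored data by Locatelli et al. (2011) and to generalized linear models by Marazzi et al. (2019). Agostinelli et al. (2017) prove full efficiency of a one-step version in generalized log-gamma models, given a $\sqrt n$-consistent start.

These efficiency results are of first order: they do not say how fast the loss vanishes. Likewise, a positive breakdown point and an unbounded influence function do not determine the size of the bias. In this paper we answer both questions, under the smoothness and moment conditions of Section 2 and for a class of initial estimators containing the S-estimator used by MY.

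First, we find the maximum bias as $\varepsilon\to0$, including its constant (Theorem 1). We also strengthen the influence function result of MY to an expansion that is uniform over all contaminations with leverage at most $\varepsilon^{-a}$, $a<1/2$ (Theorem 2).

Second, we derive the limit law of the difference between the ATML- and ML-estimates (Theorem 3) and a second order expansion of the risk (Theorem 4). Under our assumptions, the conjecture of MY is a by-product. The efficiency loss is $n^{-1/2+o(1)}$, much larger than the order $1/n$ familiar from smooth efficient estimators.

Third, part of this loss is due to the consistency correction and can be avoided. We define a recalibrated estimator that satisfies the same robustness theorems and has strictly smaller second order risk for the scale (Corollary 1). We do not know of earlier results of these kinds for adaptive cut-offs.

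Several ingredients are borrowed. The rate $n^{-3/4}$ and the mixed normal limit arise by the mechanism found by Kiefer (1967) for sample quantiles. The risk calculation uses the conditional distribution of Fisher (1934), and the convex parametrization is that of Burridge (1981). Consistency factors computed from the retained fraction are customary for estimators that trim a fixed proportion (e.g., Croux and Haesbroeck, 1999). The order $\sqrt\varepsilon$ of the bias of estimators like the initial one is known (Yohai and Zamar, 1997).

Section 2 gives the assumptions and Section 3 the estimators. Robustness is treated in Section 4 and efficiency in Section 5. Section 6 works out two error models. All theorems are proved in the Appendix.

## 2 Models and notations

The observations are independent copies of $(\mathbf x,y)$, where
$$y=\mathbf x^T\boldsymbol\theta+\sigma e,\qquad \boldsymbol\theta\in R^p,\quad\sigma>0 .$$
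The dimension $p$ is fixed and the first component of $\mathbf x$ is 1. The error $e$ is independent of $\mathbf x$, with known cdf $F_0$ and density $f_0=\exp(-\rho)$. The joint distribution is $H_0$; the symbols $P$ and $E$ without subscript refer to it. Put $\psi=\rho'$ and $\bar\rho=1+\rho-\min\rho$. We assume throughout:

**A1.** $\rho$ is strictly convex and three times continuously differentiable on $R$, and $|\rho^{(k)}|\le C\bar\rho$ for $k=1,2,3$.

**A2.** All moments of $\mathbf x$ are finite and $\Sigma=E[\mathbf x\mathbf x^T]$ is nonsingular.

The Gaussian, logistic and Log-Weibull models satisfy A1. Theorems 1 and 2 also require:

**A3.** Either $\rho''$ is bounded, or $E\exp(c|\mathbf x|)<\infty$ for some $c>0$.

Let $F_0^+$ be the cdf of $\rho(e)$ and let $Q=1-F_0^+$. Then $V=Q(\rho(e))$ is uniform on $(0,1)$. For $t>\min\rho$, let $l(t)<u(t)$ be the solutions of $\rho(z)=t$, and define $\Gamma$ on $[0,1)$ by
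$$\Gamma(Q(t))=(u(t)-l(t))\exp(-t),\qquad\Gamma(0)=0 .$$
The standardized score and information are
$$U=U(\mathbf x,e)=(\psi(e)\mathbf x^T,\ e\psi(e)-1)^T,\qquad J=E[UU^T].$$
We write $|v|_J=(v^TJv)^{1/2}$ and let $\iota$ be the last unit vector of $R^{p+1}$. Since $f_0(l)=f_0(u)=\exp(-t)$, direct integration gives
$$E[U\,I(V\le q)]=\Gamma(q)\iota. \tag{1}$$

A sequence of events holds *with overwhelming probability* (w.o.p.) if the complements have probability $O(n^{-k})$ for every $k$. As in random matrix theory, $X_n\prec c_n$, or $X_n=O_\prec(c_n)$, means that $|X_n|\le n^\delta c_n$ w.o.p. for every $\delta>0$.

## 3 Definition of the estimators

We define functionals of a distribution $H$. The estimates are their values at the empirical distribution.

**3.1 The rejection rule.** Let $(\mathbf T^{(0)},S^{(0)})$ be a regression and scale equivariant initial functional. Put $r=(y-\mathbf x^T\mathbf T^{(0)})/S^{(0)}$ and let $F_H^+$ be the cdf of $\rho(r)$ under $H$. Fix $\eta$ with $q_0=Q(\eta)<1/2$, and set
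$$\alpha=\min\Big[\inf_{z\ge\eta}F_H^+(z)/F_0^+(z),\,1\Big].$$
The cut-off $t=t(H)\in[\eta,\infty]$ is any measurable function of $F_H^+$ such that
$$F_H^+(t-)\le\alpha\le F_H^+(t). \tag{2}$$
Every interpolation rule allowed by MY satisfies (2), because $F_H^+(\eta)\le\alpha$. The weights are $w=I(\rho(r)<t)$.

**3.2 The final estimators.** Let $(\mathbf T,S)$ minimize
$$L(H,\mathbf b,s)=E_H\big[w\{\rho((y-\mathbf x^T\mathbf b)/s)+\beta\ln s\}\big],\qquad\beta=1-\frac{\Gamma(\hat q)}{1-\hat q}. \tag{3}$$
We consider two choices of $\hat q$.

- The *ATML-estimator* uses $\hat q=Q(t)$. By (1), $\beta=E[e\psi(e)\mid\rho(e)<t]$.
- The *recalibrated estimator*, or *RTML-estimator*, uses the point of $[Q(t)-Q(t)^{6/5},\,Q(t)+Q(t)^{6/5}]$ nearest to the rejected fraction $1-E_Hw$.

In both cases $\hat q\le2q_0<1$. Since $\Gamma(q)<1-q$, the factor $\beta$ lies between a positive constant and 1.

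*Remark 1.* At the empirical distribution, the first choice is exactly the adaptive estimator (4)–(5) of MY. Their population functional normalizes by $\alpha$ in place of $E_Hw$. The two agree unless $F_H^+$ jumps at $t$.

**3.3 The initial estimator.** Let $\mathcal H_\varepsilon$ be the set of distributions $(1-\varepsilon)H_0+\varepsilon H^*$, where $H^*$ is any distribution of $(\mathbf x,y)$ with $x_1=1$. We use two conditions.

**B1.** $\sup_{H\in\mathcal H_\varepsilon}\big(|\mathbf T^{(0)}(H)-\boldsymbol\theta|^2+|S^{(0)}(H)-\sigma|\big)=O(\varepsilon)$ as $\varepsilon\to0$.

**B2.** There is a function $\zeta$ of bounded variation, with $E\zeta(e)=0$, such that for samples from $H_0$
$$\mathbf T^{(0)}-\boldsymbol\theta\prec n^{-1/3},\qquad S^{(0)}/\sigma-1-\frac1n\sum\zeta(e_i)\prec n^{-2/3}.$$

MY start from the corrected S-estimator. Let $\chi(z)=1-(1-z^2/k_0^2)_+^3$, where $k_0$ is such that $\min_aE\chi(e-a)=1/2$, and let $a_0$ be the minimizer. One minimizes over $\mathbf b$ the solution $s$ of $E_H\chi((y-\mathbf x^T\mathbf b)/s)=1/2$, and then subtracts $a_0s$ from the intercept. In the sample version the sum is divided by $n-p$.

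**Proposition 1.** The corrected S-estimator satisfies B1 and B2, with
$$\zeta(z)=\frac{\chi(z-a_0)-1/2}{E[(e-a_0)\chi'(e-a_0)]}.$$

## 4 Robustness properties

The results of this section hold for both the ATML- and the RTML-estimator.

**4.1 Breakdown point.** For the ATML-estimator, the following is essentially Theorem 1 of MY. We include a short proof that covers the new correction and implosion of the scale.

**Proposition 2.** Let $\varepsilon<1$. If $(\mathbf T^{(0)},S^{(0)})$ stays in a compact subset of $R^p\times(0,\infty)$ over $\mathcal H_\varepsilon$, then so does $(\mathbf T,S)$.

**4.2 Maximum bias.** Define
$$D(H)=\frac1\sigma\begin{pmatrix}\mathbf T(H)-\boldsymbol\theta\\S(H)-\sigma\end{pmatrix},\qquad B(\varepsilon)=\sup_{H\in\mathcal H_\varepsilon}|D(H)|_J,$$
and
$$\kappa(t)=\max\{(r-z)\psi(z):\ \rho(r)\le t,\ z\in R\}.$$
Let $t_\varepsilon$ solve $Q(t_\varepsilon)=\varepsilon$. By Lemma 1 in the Appendix, $t_\varepsilon\sim\ln(1/\varepsilon)$.

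**Theorem 1.** Assume A1–A3, B1 and $p\ge2$. Then, as $\varepsilon\to0$,
$$B(\varepsilon)\sim\sqrt{\varepsilon\,\kappa(t_\varepsilon)} .$$
The supremum is asymptotically attained by point contaminations.

*Remark 2.* The leading term depends neither on $\eta$, nor on the carrier distribution, nor on the choice of initial estimator satisfying B1. Moreover, $\kappa(t)\to\infty$ and $\kappa(t)\le t-\min\rho$. The final step therefore always increases the order $\sqrt\varepsilon$ of the initial bias bound, by a factor that is $O(\sqrt{\ln(1/\varepsilon)})$.

**4.3 A uniform influence expansion.**

**Theorem 2.** Assume A1–A3 and B1, and let $0\le a<1/2$. For $H=(1-\varepsilon)H_0+\varepsilon H^*$, put
$$\Lambda(H)=\varepsilon J^{-1}E_{H^*}\big[w\,U(\mathbf x,(y-\mathbf x^T\boldsymbol\theta)/\sigma)\big].$$
As $\varepsilon\to0$, uniformly over all $H^*$ supported by $\{|\mathbf x|\le\varepsilon^{-a}\}$,
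$$D(H)=\Lambda(H)+o\big(|\Lambda(H)|+\varepsilon E_{H^*}|\mathbf x|\big).$$
For Gaussian errors and $p\ge2$, the expansion fails for some point contaminations with $|\mathbf x|=O(\varepsilon^{-1/2})$.

*Remark 3.* The contaminating responses are unrestricted. A fixed point mass has $w=1$ for small $\varepsilon$, and one recovers the influence function $\sigma J^{-1}U$ of Theorem 3 of MY.

## 5 Efficiency properties

The sample now comes from $H_0$. Let $(\hat{\boldsymbol\theta},\hat\sigma)$ be the ML-estimate, $t_n$ the cut-off, $q_n=Q(t_n)$, and $N_n$ the number of rejected observations. Put
$$Z_n=\frac{\sqrt n}\sigma\begin{pmatrix}\mathbf T-\boldsymbol\theta\\S-\sigma\end{pmatrix},\quad
\hat Z_n=\frac{\sqrt n}\sigma\begin{pmatrix}\hat{\boldsymbol\theta}-\boldsymbol\theta\\\hat\sigma-\sigma\end{pmatrix},\quad
\Delta_n=\frac{\sqrt n}{\hat\sigma}\begin{pmatrix}\mathbf T-\hat{\boldsymbol\theta}\\S-\hat\sigma\end{pmatrix}.$$
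The minimizers exist and are unique w.o.p. Arbitrary values may be assigned otherwise.

**5.1 Distance from the ML-estimator.** Let $\mathbb B$ be a standard Brownian bridge, and define
$$h_q(z)=I(Q(\rho(z))\le q)-\Gamma(q)\zeta(z),\qquad K=\sup_{0\le q\le q_0}\frac{-1}{1-q}\int\mathbb B(F_0(z))\,dh_q(z).$$
Set $\tau(q)=0$ for the ATML-estimator and $\tau(q)=\Gamma'(q)$ for the RTML-estimator. For $0<q\le q_0$, let
$$\Omega(q)=E\big[(U-\tau(q)\iota)(U-\tau(q)\iota)^TI(V\le q)\big].$$
Put $\Omega(0)=0$, and $\Omega(q)=\Omega(q_0)$ for $q>q_0$. By (1), for $0<q\le q_0$,
$$\Omega_{\rm RTML}(q)=\Omega_{\rm ATML}(q)-\Gamma'(q)\{2\Gamma(q)-q\Gamma'(q)\}\iota\iota^T. \tag{4}$$

**Theorem 3.** Assume A1, A2 and B2. Then $K$ is almost surely positive and has all moments. For either estimator,
$$\big(N_n/\sqrt n,\ \ \Omega(q_n)^{-1/2}J\Delta_n,\ \ Z_n\big)\ \to_d\ (K,Y,Z),$$
where $K$, $Y\sim N(0,I_{p+1})$ and $Z\sim N(0,J^{-1})$ are independent. Moreover, $q_n-N_n/n\prec n^{-2/3}$, and the distance between $(\mathbf T,S)$ and $(\hat{\boldsymbol\theta},\hat\sigma)$ is $n^{-3/4+o_P(1)}$.

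**5.2 Second order risk.**

**Theorem 4.** Assume A1, A2 and B2. Let $\ell_n$ be even measurable functions on $R^{p+1}$ with $|\ell_n(z)|\le C(1+\min(|z|,n))^k$ for fixed $C$ and $k$. Put $M_n=E\,\Omega(K/\sqrt n)$. For either estimator and every $\delta>0$,
$$E\ell_n(Z_n)-E\ell_n(\hat Z_n)=\tfrac12E\big[\ell_n(Z)\{Z^TM_nZ-\operatorname{tr}(M_nJ^{-1})\}\big]+O(n^{-7/12+\delta}).$$
All eigenvalues of $M_n$ are $n^{-1/2+o(1)}$.

The losses need not be continuous, so probabilities of symmetric sets are covered. For $v\ne0$, let $R(v)=E\min\{(v^TZ_n)^2,n\}$. This is $n$ times the mean of the standardized squared error, truncated at 1. The truncation avoids assumptions about nearly singular designs. Define $R_{\rm ML}(v)$ in the same way from $\hat Z_n$.

**Corollary 1.** Under A1, A2 and B2, $R_{\rm ML}(v)\to v^TJ^{-1}v$ and, for either estimator,
$$R(v)-R_{\rm ML}(v)\sim v^TJ^{-1}M_nJ^{-1}v .$$
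Furthermore, there is a sequence $c_n\to\infty$ such that, for every $\delta>0$,
$$R_{\rm ATML}(v)-R_{\rm RTML}(v)=(v^TJ^{-1}\iota)^2\,\frac{c_n}{\sqrt n}+O(n^{-7/12+\delta}).$$

For large $n$, the RTML-estimator thus has strictly smaller risk $R(v)$ for the scale. The same holds for every linear combination whose ML-estimate is asymptotically correlated with $\hat\sigma$. For the other combinations, the leading terms of the two excess risks agree.

## 6 Examples

By Corollary 1, the relative excess risk $R(v)/R_{\rm ML}(v)-1$ is asymptotic to $E\lambda(K/\sqrt n)$, where
$$\lambda(q)=v^TJ^{-1}\Omega(q)J^{-1}v\,/\,v^TJ^{-1}v .$$
We evaluate $\lambda$ at $q=Q(t)\to0$, so that $t\sim\ln(1/q)$. The statements about $B(\varepsilon)$ are under the assumptions of Theorem 1.

*Gaussian errors.* Here $\kappa(t)=u(t)^2/4\sim t/2$, so
$$B(\varepsilon)\sim\sqrt{\varepsilon\ln(1/\varepsilon)/2}.$$
We have $J=\operatorname{diag}(\Sigma,2)$ and $\Gamma'(q)=u^2-1$. Given $|e|\ge u$, the variable $(e^2-u^2)/2$ tends, with its moments, to a standard exponential variable. Hence $\lambda(q)\sim2qt$ for a coefficient. For the scale, $\lambda(q)\sim2qt^2$ for ATML and $\lambda(q)\sim4q$ for RTML. Theorem 3 also gives
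$$\frac{n^{3/4}}{\sqrt{\ln n}}\,\frac{\mathbf T-\hat{\boldsymbol\theta}}\sigma\to_d\sqrt K\,\Sigma^{-1/2}(Y_1,\dots,Y_p)^T .$$

*Log-Weibull errors.* Here $\rho(z)=\exp(z)-z$. The choice $r=l(t)$, $z=-\sqrt t$ shows that $\kappa(t)\sim t$, so
$$B(\varepsilon)\sim\sqrt{\varepsilon\ln(1/\varepsilon)}.$$
We have $l=-t+o(1)$, $\exp(u)\sim t$ and, by (5) below, $\Gamma'(q)=t+O(\ln t)$. The lower tail has probability $\sim q$. On it, in conditional mean square, $\psi(e)\sim-1$ and $e\psi(e)=t+O(1)$. The upper tail has probability $\sim q/t$. On it, $\psi(e)\sim t$ and $e\psi(e)\sim t\ln t$.

The efficient score of a slope is $\psi(e)$ times a linear function of $\mathbf x$, and $E\psi(e)^2=1$. Thus $\lambda(q)\sim qt$ for a slope. The efficient score of the scale is $e\psi(e)-1-c\psi(e)$ for a constant $c$, with variance $\pi^2/6$. Thus $\lambda(q)\sim6qt^2/\pi^2$ for ATML and $\lambda(q)\sim6qt(\ln t)^2/\pi^2$ for RTML.

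Dominated convergence, with a bound $CK(1+|\ln K|)^3$, now gives Table 1.

| Errors | Parameter | ATML | RTML |
|---|---|---|---|
| Gaussian | any coefficient | $\ln n$ | $\ln n$ |
| Gaussian | scale | $\frac12(\ln n)^2$ | $4$ |
| Log-Weibull | any slope | $\frac12\ln n$ | $\frac12\ln n$ |
| Log-Weibull | scale | $\frac3{2\pi^2}(\ln n)^2$ | $\frac3{\pi^2}\ln n\,(\ln\ln n)^2$ |

Table 1. The relative excess risk is asymptotic to the entry multiplied by $E[K]/\sqrt n$.

A slow approach to the ML variance, most marked for the scale, can be seen in the simulations in Table 1 of MY. Our formulas are asymptotic, and we make no claim about their accuracy at a given sample size.

## Appendix

By equivariance we take $\boldsymbol\theta=0$ and $\sigma=1$. The letters $c,C$ denote positive constants, which may depend on an arbitrarily small $\delta>0$. We write $P_n$ for the empirical measure and put $\mathbf d=(\mathbf x^T,y)^T$.

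We use the parameter $\xi=(\mathbf b^T/s,\,1-1/s)^T$. Then
$$(y-\mathbf x^T\mathbf b)/s=y-\mathbf d^T\xi,\qquad(\mathbf b^T,s-1)^T=\xi/(1-\xi_{p+1}),$$
and the objective (3) becomes the convex function
$$\Phi(\xi)=E_H\big[w\{\rho(y-\mathbf d^T\xi)-\beta\ln(1-\xi_{p+1})\}\big].$$
The initial estimator corresponds to a point $\xi_0$, and $r=y-\mathbf d^T\xi_0$.

**Lemma 1.** Fix $t_0>\min\rho$, and let $t\ge t_0$ and $q=Q(t)$.

(a) We have $|z|\le C\bar\rho(z)$ and $\bar\rho(z+h)\le\exp(C|h|)\bar\rho(z)$. The function $(1+z^2)(f_0+|f_0'|)$ is bounded.

(b) Both $Q(t)$ and $|Q'(t)|$ are at most $C\exp(-t)$, and $Q(t+s)\le\exp(-s)Q(t)$ for $s\ge0$. In particular, $E\exp(\rho(e)/2)<\infty$ and $U$ has all moments.

(c) The function $\Gamma'$ is decreasing, exceeds $-1$, and tends to $\infty$ at 0. Moreover, $|\Gamma'(q)|\le Cq^{-\delta}$, $|\Gamma''(q)|\le Cq^{-1-\delta}$, and $\exp(-t)\le C\Gamma(q)\le Cq^{1-\delta}$.

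(d) The function $\Omega$ is Hölder continuous with exponent $1-\delta$. For $q\le q_0$, its eigenvalues lie between $cq^{1+\delta}$ and $Cq^{1-\delta}$. The matrix $J$ is positive definite and equals $E[\rho''(e)\mathbf d\mathbf d^T]+\iota\iota^T$.

*Proof.* A convex $\rho$ with $\exp(-\rho)$ integrable grows at least linearly. The rest of (a) follows from $|\bar\rho'|\le C\bar\rho$.

The function $m(t)=u'(t)-l'(t)=1/\psi(u)-1/\psi(l)$ is positive and decreasing, and $-Q'(t)=m(t)\exp(-t)$. This gives (b). It also gives
$$\Gamma'(q)=\frac{u-l}m-1,\qquad\Gamma''(q)=-\frac{\exp(t)}m\Big(1-\frac{(u-l)m'}{m^2}\Big). \tag{5}$$
Put $\bar t=1+|t|$. By A1 and (a), the quantities $u-l$, $1/m$ and $|m'|$ are $O(\bar t)$. Since $\exp(t)\le C/q$, (c) follows.

Hölder's inequality gives the continuity statement and the upper bound in (d) for ATML. For RTML use (4): the scalar term vanishes at 0 and has derivative $O(q^{-\delta})$ by (c).

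For the lower bound, let $v=(v_1^T,v_2)^T$ and $A=[u(t),u(t+1)]$. For $e\in A$,
$$v^T(U-\tau(q)\iota)=\psi(e)\{v_1^T\mathbf x+v_2h(e)\},\qquad h(z)=z-(1+\tau(q))/\psi(z).$$
On $A$ we have $\psi\ge c$, $f_0\ge\exp(-t-1)$, $h'\ge1$ and $|h|\le C\bar t^2$. The length of $A$ satisfies $|A|\ge c/\bar t$. The Gram matrix of $1$ and $h$ in $L^2(A)$ has determinant at least $|A|^4/12$ and trace at most $C\bar t^4|A|$. Therefore
$$v^T\Omega(q)v\ge c\exp(-t)\,\bar t^{-7}(v_1^T\Sigma v_1+v_2^2)\ge cq^{1+\delta}|v|^2 .$$
In particular, $J\ge\Omega_{\rm ATML}(q_0)>0$. The formula for $J$ follows by integration by parts. ∎

**Lemma 2.** Let $A(\mathbf b,s,z)=\{\rho((y-\mathbf x^T\mathbf b)/s)\ge z\}$. Uniformly in $z\ge\eta$, $|\mathbf b|\le1$ and $|s-1|\le1/2$,
$$PA(\mathbf b,s,z)=Q(z)-\Gamma(Q(z))(s-1)+O(|\mathbf b|^2+(s-1)^2),$$
$$P\{A(\mathbf b,s,z)\,\triangle\,A(0,1,z)\}=O(|\mathbf b|+|s-1|).$$

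*Proof.* Given $\mathbf x$, the complement of $A(\mathbf b,s,z)$ is an interval with endpoints $\mathbf x^T\mathbf b+sl$ and $\mathbf x^T\mathbf b+su$. The upper endpoint differs from $u$ by $h=\mathbf x^T\mathbf b+(s-1)u$. Every $y'$ between $u$ and $u+h$ satisfies $|h|\le2|\mathbf x^T\mathbf b|+2|s-1||y'|$.

By Lemma 1(a), $F_0(u+h)-F_0(u)$ is therefore $O(|\mathbf x^T\mathbf b|+|s-1|)$, and it equals $f_0(u)h+O((\mathbf x^T\mathbf b)^2+(s-1)^2)$. The same holds at $l$. The terms linear in $\mathbf b$ cancel because $f_0(u)=f_0(l)$. Now integrate over $\mathbf x$. ∎

**Lemma 3.** (a) Uniformly over Boolean combinations $A$ of a bounded number of half-spaces, $(P_n-P)A\prec\sqrt{PA/n}+1/n$.

(b) If $h(\mathbf x,e)$ has all moments then, uniformly over intervals $A\subset[0,1]$,
$$(P_n-P)[hI(V\in A)]\prec\sqrt{|A|/n}+1/n .$$

*Proof.* The sets in (a) form a VC class. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-2\gamma$, every set of the class satisfies
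$$(P-P_n)A\le\sqrt{\omega PA},\qquad(P_n-P)A\le\sqrt{\omega P_nA},\qquad\omega=C\ln(n/\gamma)/n .$$
Taking $\gamma=n^{-k}$ proves (a).

For (b), first let $A$ have endpoints in the grid $\{j/n\}$ and positive length. Hölder's and Rosenthal's inequalities give, for $k\ge2$,
$$E\big|n(P_n-P)[hI(V\in A)]\big|^k\le C(n^{1+\delta}|A|)^{k/2}.$$
Markov's inequality and a union bound settle these $O(n^2)$ intervals. Any other interval differs from a grid interval, possibly empty, by parts of two cells. The grid result for $|h|$ shows that these parts contribute $O_\prec(1/n)$. ∎

**Proof of Proposition 1.** Let $\mu_0(a)=E\chi(e-a)$. At any critical point,
$$\mu_0''(a)=\int\chi'(z)\{\psi(z+a)-\psi(a)\}f_0(z+a)\,dz>0 .$$
Hence $a_0$ is the only critical point, and $\mu_0(a)\ge1/2+c\min\{(a-a_0)^2,1\}$. Put $\mathbf b_0=(a_0,0,\dots,0)^T$ and $\mu(\mathbf b,s)=E\chi((e-\mathbf x^T\mathbf b)/s)$. Since $\inf_{|v|=1}E\min\{(\mathbf x^Tv)^2,1\}>0$,
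$$\mu(\mathbf b,1)\ge1/2+c\min(|\mathbf b-\mathbf b_0|^2,1). \tag{6}$$
Also, $s\,\partial\mu/\partial s$ is continuous, bounded and negative.

The uncorrected estimator $(\hat{\mathbf b},\hat s)$ satisfies $\hat\mu(\hat{\mathbf b},\hat s)=1/2=\min_{\mathbf b}\hat\mu(\mathbf b,\hat s)$, where $\hat\mu$ is the contaminated or empirical version of $\mu$. Suppose that $\omega=\sup|\hat\mu-\mu|$ is small. From $\mu(\mathbf b_0,\hat s)\ge1/2-\omega$ we get $\hat s\le1+C\omega$. Hence $\mu(\hat{\mathbf b},1)\le1/2+C\omega$, and (6) gives $|\hat{\mathbf b}-\mathbf b_0|^2\le C\omega$. Finally, $\mu(\hat{\mathbf b},\hat s)-\mu(\hat{\mathbf b},1)\le\omega$ gives $\hat s\ge1-C\omega$. Under contamination $\omega\le\varepsilon$, which proves B1.

For samples, $\omega\prec n^{-1/2}$, by Lemma 3(a) and $\chi=\int_0^1I(\chi>v)\,dv$. Thus $\hat s-1$ and $|\hat{\mathbf b}-\mathbf b_0|^2$ are $O_\prec(n^{-1/2})$. As $\chi''$ is Lipschitz with compact support, the equation $P_n[\chi'((y-\mathbf x^T\hat{\mathbf b})/\hat s)\mathbf x]=0$ expands to
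$$\mu_0''(a_0)\Sigma(\hat{\mathbf b}-\mathbf b_0)=P_n[\chi'(e-a_0)\mathbf x]+O_\prec(n^{-1/2}).$$
Since $E\chi'(e-a_0)=0$, we obtain $\hat{\mathbf b}-\mathbf b_0\prec n^{-1/2}$. Expanding the scale equation now gives $\hat s-1=P_n\zeta+O_\prec(1/n)$, and B2 follows. ∎

**Proof of Proposition 2.** For $\eta\le z<t$ we have $F_H^+(z)\ge\alpha F_0^+(z)$. Together with (2), this gives
$$H(w=1,\ \rho(r)>z)\le Q(z)\qquad\text{for all }z\ge\eta. \tag{7}$$
Hence $L(H,\mathbf T^{(0)},S^{(0)})\le C$ over $\mathcal H_\varepsilon$.

Next, $w\ge I(\rho(r)<\eta)$. The quantities $P(\rho(r)<\eta)$ and $E[I(\rho(r)<\eta)|v^T\mathbf d|]$, $|v|=1$, are positive and continuous in $v$ and in the initial estimate. By compactness they are bounded away from 0. Using $\rho(z)\ge c|z|-C$, we get
$$L(H,\mathbf b,s)\ge c(|\mathbf b|+1)/s+\beta E_H[w]\ln s-C,\qquad c\le\beta E_H[w]\le1 .$$
So the set where $L$ does not exceed its value at the initial estimate lies in a fixed compact subset of $R^p\times(0,\infty)$. The minimum is attained there, because $L$ is lower semicontinuous by Fatou's lemma. ∎

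**Proof of Theorem 1.** All estimates are uniform in $H\in\mathcal H_\varepsilon$.

*Properties of $\kappa$.* The product $(r-z)\psi(z)$ is positive only when $z$ lies between the mode and $r$, and it is at most $\rho(r)-\rho(z)$. So the maximum is attained, and $\kappa(t)\le t-\min\rho$. Fixing $z$ above the mode and taking $r=u(t)$ shows that $\kappa(t)\to\infty$.

We also have $\kappa(t')\le\kappa(t)+t'-t$ for $t'>t$. To see this, let $(r,z)$ be optimal for $t'$. The claim is clear if $\rho(r)\le t$ or $\rho(z)\ge t$. Otherwise take $r_1$ between $z$ and $r$ with $\rho(r_1)=t$. Then
$$(r-z)\psi(z)\le\kappa(t)+(r-r_1)\psi(r_1)\le\kappa(t)+t'-t .$$

*The clean part of the objective.* By B1, $\xi_0=O(\sqrt\varepsilon)$. By B1 and Lemma 2, $\sup_{z\ge\eta}|F_H^+(z)-F_0^+(z)|=O(\varepsilon)$. Thus $1-\alpha=O(\varepsilon)$. By (2) and Lemma 2, for some $C_0\ge1$,
$$Q(t)\le C_0\varepsilon,\qquad P(w=0)=O(\varepsilon). \tag{8}$$
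Lemma 1(c) gives $1-\beta=O(\varepsilon^{1-\delta})$.

Let $\nu$ be the retained contamination, $d\nu=\varepsilon w\,dH^*$. Write $\Phi(\xi)=\Phi_0(\xi)+\int\rho(y-\mathbf d^T\xi)\,d\nu$, where
$$\Phi_0(\xi)=(1-\varepsilon)E[w\rho(e-\mathbf d^T\xi)]-\beta E_H[w]\ln(1-\xi_{p+1}).$$
By A3 and Lemma 1, $\sup_{|\xi|\le c}\rho''(e-\mathbf d^T\xi)|\mathbf d|^2$ is integrable for small $c$. Hence $\nabla^2\Phi_0(\xi)\to J$ as $(\varepsilon,\xi)\to0$. Since $E[\psi(e)\mathbf d]=\iota$, (8) and the Cauchy–Schwarz inequality bound the gradient at 0. We obtain
$$\nabla\Phi_0(\xi)=\nabla\Phi_0(0)+J\xi+o(|\xi|),\qquad\nabla\Phi_0(0)=O(\sqrt\varepsilon). \tag{9}$$

*Upper bound.* By (7) and Lemma 1(b),
$$\int(\rho(r)-t_\varepsilon)_+\,d\nu\le\int_{t_\varepsilon}^\infty Q(z)\,dz\le\varepsilon. \tag{10}$$
So $\Phi(\xi_0)\le\Phi_0(0)+O(\varepsilon t_\varepsilon)$. Also $\Phi\ge\Phi_0-C\varepsilon$, and $\Phi_0$ is strongly convex on a fixed ball around 0. The convex, lower semicontinuous function $\Phi$ therefore has a unique minimizer $\xi$, and $|\xi|^2=O(\varepsilon t_\varepsilon)$.

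For $0\le\lambda<1$, let $z_\lambda$ be the residual at $\xi+\lambda(\xi_0-\xi)$, so that $z_\lambda=z_0+\lambda(r-z_0)$. By convexity,
$$\rho(z_\lambda)-\rho(z_0)\le\frac\lambda{1-\lambda}(r-z_\lambda)\psi(z_\lambda)\le\frac\lambda{1-\lambda}\kappa(\rho(r)).$$
Insert this in $\Phi(\xi+\lambda(\xi_0-\xi))\ge\Phi(\xi)$, divide by $\lambda$, and let $\lambda\to0$. By (10) and the Lipschitz property of $\kappa$,
$$\nabla\Phi_0(\xi)^T(\xi-\xi_0)\le\int\kappa(\rho(r))\,d\nu\le\varepsilon(\kappa(t_\varepsilon)+1).$$
By (9), the left side is $(1+o(1))|\xi|_J^2+O(\sqrt\varepsilon|\xi|+\varepsilon)$. As $\kappa(t_\varepsilon)\to\infty$, we get $|\xi|_J^2\le(1+o(1))\varepsilon\kappa(t_\varepsilon)$. The same bound holds for $D(H)=\xi/(1-\xi_{p+1})$.

*Lower bound.* By (8) and Lemma 1(b), every $H\in\mathcal H_\varepsilon$ has $t(H)\ge t'=t_\varepsilon-\ln C_0$. Let $(r_1,z_1)$ attain $k=\kappa(t')$, and note that $k\sim\kappa(t_\varepsilon)$. Put $h=r_1-z_1$ and $\omega=\sqrt{\varepsilon k}$. Fix $\lambda\in(0,1)$, and let $H^*$ be the point mass at
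$$\mathbf d_0=(1,v,0,\dots,0,y_0)^T,\qquad y_0=z_1+\lambda h,$$
with $v$ chosen so that $|\mathbf d_0|_{J^{-1}}=\lambda|h|/\omega$. Such a $v$ exists for small $\varepsilon$, because $y_0=O(t_\varepsilon)$ while
$$|h|/\omega=\sqrt{k/\varepsilon}\,/|\psi(z_1)|\ge c/(t_\varepsilon\sqrt\varepsilon).$$

The initial residual of this point is $y_0-\mathbf d_0^T\xi_0=y_0+O(|h|/\sqrt k)$. For small $\varepsilon$ it lies strictly between $z_1$ and $r_1$, so the point is retained. Hence
$$\nabla\Phi_0(\xi)=\varepsilon\,\psi(y_0-\mathbf d_0^T\xi)\,\mathbf d_0 .$$
Suppose that $|\xi|_J\le\omega$. Then $|\mathbf d_0^T\xi|\le\lambda|h|$, so $|\psi(y_0-\mathbf d_0^T\xi)|\ge|\psi(z_1)|$. Taking $J^{-1}$-norms and using (9),
$$|\xi|_J+o(\omega)\ge\varepsilon|\psi(z_1)|\,\lambda|h|/\omega=\lambda\omega .$$
In every case, therefore, $|\xi|_J\ge(\lambda-o(1))\omega$. Let $\lambda\to1$. ∎

**Proof of Theorem 2.** We keep the preceding notation and first refine (9). Let $\beta_t=E[e\psi(e)\mid\rho(e)<t]$. Since $|\hat q-Q(t)|=O(\varepsilon^{6/5})$, Lemma 1(c) gives $\beta=\beta_t+o(\varepsilon)$. Writing $|\nu|$ for the mass of $\nu$, we get
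$$\nabla\Phi_0(0)=-(1-\varepsilon)E\big[\{w-I(\rho(e)<t)\}\{\psi(e)\mathbf d-\beta_t\iota\}\big]+|\nu|\iota+o(\varepsilon).$$
Outside a set of probability $O(\varepsilon^2)$ we have $|\mathbf d|+\bar\rho(e)\le\varepsilon^{-1/20}$, and then $|\rho(r)-\rho(e)|\le\varepsilon^{1/3}$. By Lemma 1(b,c) and (8), the two indicators differ with probability $O(\varepsilon^2+\varepsilon^{1/3}\exp(-t))=O(\varepsilon^{5/4})$. Hölder's inequality gives
$$\nabla\Phi_0(0)=|\nu|\iota+o(\varepsilon). \tag{11}$$

On the support of $\nu$ we have $|\mathbf d|\le C|\mathbf x|\bar\rho(r)$. Put $\gamma=(1/2-a)/2$. For $|\xi'|=O(\sqrt{\varepsilon t_\varepsilon})$ and small $\varepsilon$, it follows that $|\mathbf d^T\xi'|+|\mathbf d^T\xi_0|\le\varepsilon^\gamma\bar\rho(r)$. By Lemma 1(a),
$$\bar\rho(y-\mathbf d^T\xi')\le\bar\rho(r)\exp(C\varepsilon^\gamma\bar\rho(r)).$$
Together with (7), this justifies differentiating $\Phi$ under the integral near $\xi$. It also gives
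$$|\psi(y-\mathbf d^T\xi)-\psi(y)|\,|\mathbf d|\le C\varepsilon^\gamma|\mathbf x|\exp(\delta\rho(r)).$$
Split the integral of this bound at $\rho(r)=2\ln(1/\varepsilon)$ and use (7). The result is at most
$$C\varepsilon^\gamma\big(\varepsilon^{1-2\delta}E_{H^*}|\mathbf x|+\varepsilon^{2-2\delta-a}\big),$$
which is $o(\varepsilon E_{H^*}|\mathbf x|)$ for $\delta<\gamma/2$, since $|\mathbf x|\ge1$. By (9) and (11), the equation $\nabla\Phi(\xi)=0$ becomes
$$J\xi+o(|\xi|)=\int\{\psi(y)\mathbf d-\iota\}\,d\nu+o(\varepsilon E_{H^*}|\mathbf x|).$$
The integral is $J\Lambda(H)$, which proves the expansion.

For Gaussian errors, take the point mass of the preceding proof with $\lambda=0.9$. There $h=z_1$ and $\omega=\sqrt\varepsilon|h|$. So $|\mathbf x|=O(\varepsilon^{-1/2})$, $\varepsilon|\mathbf x|=o(\omega)$ and $|\Lambda(H)|_J\sim\lambda(1+\lambda)\omega=1.71\,\omega$. Theorem 1 gives $|D(H)|_J\le(1+o(1))\omega$, so the expansion fails. ∎

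From now on we assume B2 and put
$$K_n=\sup_{0\le q\le q_0}\frac{\sqrt n(P_n-P)h_q}{1-q}.$$
Processes indexed by $q$ are evaluated at random arguments after the expectation $P$ has been taken.

**Lemma 4.** There are a $\sigma$-field $\mathcal F_n$, an $\mathcal F_n$-measurable $q'\in[n^{-2/3},n^{-1/3}]$ and a random vector $W_n$ with the following properties.

(a) $K_n\prec1$, and each of $N_n/n$, $q_n$ and $q'$ equals $K_n/\sqrt n+O_\prec(n^{-2/3})$.

(b) $\hat Z_n\prec1$, $W_n\prec n^{-1/4}$ and $J\Delta_n=-W_n+O_\prec(n^{-1/3})$.

(c) Given $\mathcal F_n$, $W_n$ is a sum of independent centred vectors. Its conditional covariance is $C_n=\Omega(q')+O_\prec(n^{-2/3})$, and the conditional third absolute moments of the summands add up to $O_\prec(1/n)$. Both $E|W_n|^4$ and $\|C_n\|$ are bounded by a power of $n$.

*Proof. Step 1: the cut-off.* Let $G_n(q)=(P_n-P)I(V\le q)$, and let $F_n^+$ be the empirical cdf of the $\rho(r_i)$. We use B2, Lemma 2, and Lemma 3(a) applied to the two set differences between $A(\mathbf b,s,z)$ and $A(0,1,z)$. They show that, uniformly in $z\ge\eta$, both $1-F_n^+(z)$ and $1-F_n^+(z-)$ equal
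$$q+G_n(q)-\Gamma(q)P_n\zeta+O_\prec(n^{-2/3}),\qquad q=Q(z). \tag{12}$$
Hence $1-\alpha=K_n/\sqrt n+O_\prec(n^{-2/3})$, and $K_n\prec1$ by Lemma 3.

By (2), the value of (12) at $z=t_n$ is also $K_n/\sqrt n+O_\prec(n^{-2/3})$. This proves the claim for $N_n/n=1-F_n^+(t_n-)$ and shows that $q_n\prec n^{-1/2}$. Consequently $\Gamma(q_n)\prec n^{-1/2}$ and $G_n(q_n)\prec n^{-3/4}$, and the claim for $q_n$ follows.

*Step 2: removing the dependence on the tail observations.* Put $q^*=n^{-1/3}$ and $\mathcal I=\{i:V_i\le q^*\}$. Let $\mathcal F_n$ be generated by $\mathcal I$ and the observations with $i\notin\mathcal I$. Given $\mathcal F_n$, the observations in $\mathcal I$ are i.i.d. with the law of $(\mathbf x,e)$ given $V\le q^*$. Define the $\mathcal F_n$-measurable variables
$$K_n'=\sqrt n\sup_{q^*\le q\le q_0}\frac{\big(G_n(q)-\Gamma(q)(P_n-P)[\zeta I(V>q^*)]\big)_+}{1-q},\qquad q'=\min\Big(\frac{K_n'}{\sqrt n}+n^{-2/3},\,q^*\Big).$$
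By Lemmas 1(c) and 3(b), both $\sup_{q\le q^*}|(P_n-P)h_q|$ and $(P_n-P)[\zeta I(V\le q^*)]$ are $O_\prec(n^{-2/3})$. So $K_n'-K_n\prec n^{-1/6}$, which completes (a).

*Step 3: the score.* We have $\max_i(|\mathbf d_i|+\bar\rho(e_i))\prec1$, hence $\max_i|\rho(r_i)-\rho(e_i)|\prec n^{-1/3}$. By Lemma 1(b,c), the $V_i$ with $1-w_i\ne I(V_i\le q_n)$ lie in an interval of length $\prec n^{-1/3}\exp(-t_n)\prec n^{-5/6}$. By Lemma 3(b), their proportion is $O_\prec(n^{-5/6})$. In particular,
$$N_n/n-q_n=G_n(q_n)+O_\prec(n^{-5/6}). \tag{13}$$

At the empirical distribution,
$$-\nabla\Phi(0)=P_n[wU]+(1-N_n/n)(1-\beta)\iota=P_n[wU]+\Gamma(\hat q)\iota+O_\prec(1/n).$$
Using (1), and then Lemma 3(b) to pass from $q_n$ to $q'$, we obtain
$$-\nabla\Phi(0)=P_nU-(P_n-P)[UI(V\le q')]+\{\Gamma(\hat q)-\Gamma(q_n)\}\iota+O_\prec(n^{-5/6}).$$
We claim that
$$\Gamma(\hat q)-\Gamma(q_n)=\tau(q')G_n(q')+O_\prec(n^{-5/6}). \tag{14}$$
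This is trivial for ATML, so consider RTML.

If $q_n\ge n^{-2/3}$, then (13) gives $|N_n/n-q_n|\prec\sqrt{q_n/n}\le q_n^{5/4}$. Since $q_n\prec n^{-1/2}$, we then have $\hat q=N_n/n$ w.o.p. If $q_n<n^{-2/3}$, both $\hat q-q_n$ and $G_n(q_n)$ are $O_\prec(n^{-5/6})$. In either case,
$$\hat q-q_n=G_n(q')+O_\prec(n^{-5/6})\prec\sqrt{q'/n}.$$
It remains to bound $\Gamma(\hat q)-\Gamma(q_n)-\Gamma'(q')(\hat q-q_n)$. If $q'\le n^{-2/3+\delta}$, it is $O_\prec(n^{-5/6+\delta})$ by Lemma 1(c). Otherwise $\hat q$ and $q_n$ exceed $q'/2$ w.o.p. and lie within $O_\prec(n^{-2/3})$ of $q'$. The bound on $\Gamma''$ then makes it $O_\prec(n^{-2/3}\sqrt{q'/n}\,/q')=O_\prec(n^{-5/6})$. As $\delta$ is arbitrary, (14) follows.

With $X=(U-\tau(q')\iota)I(V\le q')$, we have shown that
$$-\nabla\Phi(0)=P_nU-(P_n-P)X+O_\prec(n^{-5/6}),\qquad(P_n-P)X\prec n^{-3/4}. \tag{15}$$

*Step 4: the minimizers.* Since $N_n/n\prec n^{-1/2}$, we have $\nabla^2\Phi(0)=J+O_\prec(n^{-1/2})$. By A1 and Lemma 1(a), the third derivatives of $\Phi$ are $O_\prec(1)$, uniformly on the ball $|\xi|\le n^{-1/3}$. So w.o.p. $\nabla^2\Phi\ge J/2$ on this ball. As $\nabla\Phi(0)\prec n^{-1/2}$, the convex function $\Phi$ has a unique minimizer, equal to $-J^{-1}\nabla\Phi(0)+O_\prec(1/n)$.

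The same argument gives $J^{-1}P_nU+O_\prec(1/n)$ for the ML-estimator. Returning from $\xi$ to $(\mathbf b,s-1)$ changes each by $O_\prec(1/n)$. Thus $\hat Z_n\prec1$ and, by (15),
$$J\Delta_n=-\sqrt n(P_n-P)X+O_\prec(n^{-1/3}).$$

*Step 5: conditional centring.* Define
$$W_n=n^{-1/2}\sum_{i\in\mathcal I}(X_i-PX/q^*),\qquad\omega_n=|\mathcal I|/(nq^*)=1+O_\prec(n^{-1/3}).$$
Since $PX\prec n^{-1/2}$,
$$\sqrt n(P_n-P)X-W_n=\sqrt n(\omega_n-1)PX\prec n^{-1/3},$$
which proves (b). The conditional covariance is $C_n=\omega_n\{\Omega(q')-(PX)(PX)^T/q^*\}$. The sum of the third moments is at most $8\omega_nn^{-1/2}P|X|^3\prec1/n$. The polynomial bounds follow from $|\tau(q')|\le Cn^\delta$ and $\omega_n\le n^{1/3}$. ∎

**Lemma 5.** Let $\mathcal A_n$ be generated by the $\mathbf x_i$ and the residuals $a_i=(y_i-\mathbf x_i^T\hat{\boldsymbol\theta})/\hat\sigma$. Let $\phi$ be the $N(0,J^{-1})$ density, and let $\hat\phi_n$ and $\phi_n$ be the conditional densities of $\hat Z_n$ and $Z_n$ given $\mathcal A_n$.

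For every small $\delta>0$ there are events $\mathcal E_n\in\mathcal A_n$, holding w.o.p., on which the following statements hold uniformly. We have $|\Delta_n|\le n^{-1/4+\delta}$. Both conditional densities give mass $O(n^{-k})$, for every $k$, to $\{|z|>\ln n\}$. For $|z|\le\ln n$,
$$\hat\phi_n(z)=\phi(z)\{1+O(n^{-1/2+\delta})\}, \tag{16}$$
$$\phi_n(z)-\hat\phi_n(z)=\phi(z)\Big\{\Delta_n^TJz+\tfrac12\big[(\Delta_n^TJz)^2-\Delta_n^TJ\Delta_n\big]+O(n^{-3/4+\delta})\Big\}. \tag{17}$$

*Proof.* We work on the invariant event, holding w.o.p., where the design has full rank and the estimates are well defined. By equivariance, $N_n$, $q_n$ and $\Delta_n$ are $\mathcal A_n$-measurable there.

Given $\mathcal A_n$, the density of $(\hat{\boldsymbol\theta},\hat\sigma)$ at $(\mathbf b,s)$ is proportional to $s^{n-p-1}\prod f_0(\mathbf x_i^T\mathbf b+sa_i)$ (Fisher, 1934; Fraser, 1979). Thus $\hat\phi_n\propto\exp(-g)$, with the convex function
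$$g(z)=\sum\rho\big(a_i+n^{-1/2}(\mathbf x_i^T,a_i)z\big)-(n-p-1)\ln(1+z_{p+1}/\sqrt n).$$
The likelihood equations give $\nabla g(0)=(p+1)\iota/\sqrt n$. Since $\max_i|a_i-e_i|\prec n^{-1/2}$, we have $\nabla^2g=J+O_\prec(n^{-1/2})$ uniformly on $|z|\le2\ln n$. Let $\mathcal E_n$ be the event where, in addition,
$$\sup_{|z|\le2\ln n}|\nabla g(z)-Jz|\le n^{-1/2+\delta/5},\qquad|\Delta_n|\le n^{-1/4+\delta/5}.$$

On $\mathcal E_n$, $g(z)-g(0)=z^TJz/2+O(n^{-1/2+\delta/4})$ for $|z|\le2\ln n$. By convexity, $g(z)-g(0)\ge c|z|\ln n$ for $|z|\ge\frac12\ln n$. Hence $\hat\phi_n$ gives mass $O(n^{-k})$ to the latter region, and (16) holds even with $\delta/4$ in place of $\delta$.

Now $Z_n=\hat Z_n+(1+\hat Z_{n,p+1}/\sqrt n)\Delta_n$, which gives the tail bound for $\phi_n$. Inverting this affine map,
$$\phi_n(z)=\frac{\hat\phi_n(z-h)}{1+\Delta_{n,p+1}/\sqrt n},\qquad h=\frac{1+z_{p+1}/\sqrt n}{1+\Delta_{n,p+1}/\sqrt n}\,\Delta_n .$$
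For $|z|\le\ln n$, integrating $\nabla g$ from $z-h$ to $z$ gives
$$\ln\{\phi_n(z)/\hat\phi_n(z)\}=\Delta_n^TJz-\tfrac12\Delta_n^TJ\Delta_n+O(n^{-3/4+\delta/2}).$$
Expand the exponential to second order and multiply by $\hat\phi_n$ to obtain (17). ∎

**Proof of Theorem 3.** The functions $h_q$ have uniformly bounded variation. So $0\le K\le C\sup|\mathbb B|$, and $K$ has all moments. The indicator in $h_q$ contributes a Brownian bridge in $q$, while the other term is $O(q^{3/4})$ almost surely. The law of the iterated logarithm at $q=0$ gives $K>0$ almost surely.

Let $\hat F_n$ be the empirical cdf of the errors. By Komlós et al. (1975), it can be coupled with a Brownian bridge so that, for all $v>0$,
$$P\Big(\sup_z\big|\sqrt n(\hat F_n-F_0)(z)-\mathbb B(F_0(z))\big|>\frac{C\ln n+v}{\sqrt n}\Big)\le C\exp(-cv).$$
Integration by parts shows that, under this coupling,
$$K_n-K\prec n^{-1/2}. \tag{18}$$
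In particular $K_n\to_dK$.

By Lemmas 4 and 1(d), $C_n-\Omega(q_n)\prec n^{-2/3}$. With probability tending to one, the eigenvalues of both matrices lie between $n^{-1/2-\delta}$ and $n^{-1/2+\delta}$. The conditional Lyapunov ratio of $C_n^{-1/2}W_n$ is therefore $O_P(n^{-1/4+3\delta})$. Hence its conditional law given $\mathcal F_n$ tends to $N(0,I_{p+1})$ in probability. As $q'$ is $\mathcal F_n$-measurable,
$$(\sqrt n\,q',\,-C_n^{-1/2}W_n)\to_d(K,Y),$$
with independent components.

Since $\|C_n^{1/2}-\Omega(q_n)^{1/2}\|\le\|C_n-\Omega(q_n)\|^{1/2}\prec n^{-1/3}$, the matrix $\Omega(q_n)^{-1/2}C_n^{1/2}$ tends to the identity in probability. Lemma 4(a,b) now gives
$$\big(N_n/\sqrt n,\ \Omega(q_n)^{-1/2}J\Delta_n\big)\to_d(K,Y),\qquad|\Delta_n|=n^{-1/4+o_P(1)}.$$
This pair is $\mathcal A_n$-measurable on $\mathcal E_n$. By Lemma 5, the conditional law of $\hat Z_n$ given $\mathcal A_n$ tends to $N(0,J^{-1})$ in total variation, uniformly on $\mathcal E_n$. Since $Z_n-\hat Z_n\to0$ in probability, the joint limit follows. The bound on $q_n-N_n/n$ is in Lemma 4(a). ∎

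**Proof of Theorem 4.** Multiply (17) by $\ell_n(z)$ and integrate over $|z|\le\ln n$. The linear term vanishes because $\ell_n$ is even. The region $|z|>\ln n$ and the complement of $\mathcal E_n$ contribute less than any power of $1/n$. Taking expectations gives the stated formula, with remainder $O(n^{-3/4+\delta})$ and with $M_n$ replaced by
$$\tilde M_n=E[J\Delta_n\Delta_n^TJ\,I(\mathcal E_n)].$$

By Lemma 4(b), $J\Delta_n\Delta_n^TJ=W_nW_n^T+O_\prec(n^{-7/12})$. By Lemmas 4(a,c) and 1(d), $C_n=\Omega(K_n/\sqrt n)+O_\prec(n^{-2/3})$. The polynomial bounds in Lemma 4(c), and the boundedness of $\Delta_n$ on $\mathcal E_n$, allow us to take expectations. Since $E[W_nW_n^T]=EC_n$,
$$\tilde M_n=E\,\Omega(K_n/\sqrt n)+O(n^{-7/12+\delta}).$$
By (18) and Lemma 1(d), $E\,\Omega(K_n/\sqrt n)=M_n+O(n^{-1+\delta})$. This proves the expansion. The order of the eigenvalues follows from Lemma 1(d), because $K$ is positive and has all moments. ∎

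**Proof of Corollary 1.** Lemma 5 gives the limit of $R_{\rm ML}(v)$. Apply Theorem 4 to $\ell_n(z)=\min\{(v^Tz)^2,n\}$. Under the normal law the truncation has an exponentially small effect, and
$$\operatorname{Cov}\big((v^TZ)^2,Z^TM_nZ\big)=2v^TJ^{-1}M_nJ^{-1}v .$$
Thus $R(v)-R_{\rm ML}(v)=v^TJ^{-1}M_nJ^{-1}v+O(n^{-7/12+\delta})$. The first term is $n^{-1/2+o(1)}$ and dominates.

By (4), the last formula of the corollary holds with
$$c_n=\sqrt n\,E\,\gamma\big(\min(K/\sqrt n,q_0)\big),\qquad\gamma(q)=\Gamma'(q)\{2\Gamma(q)-q\Gamma'(q)\}.$$
The function $\gamma$ is bounded. Concavity of $\Gamma$ gives $\Gamma(q)\ge q\Gamma'(q)$, so $\gamma(q)\ge q\Gamma'(q)^2$ on some interval $(0,q_1]$. The event $K/\sqrt n>q_1$ contributes $o(1)$ to $c_n$. Since $\Gamma'(0+)=\infty$ and $K>0$, Fatou's lemma gives $c_n\to\infty$. ∎
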